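# The Switching Cost of Matrix Recovery via Unit-Modulus Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A phase-only sensor takes measurements $u_j^HXu_j$ one after another, resetting some of its $n$ phases each time. Zhou and Zhang showed that $O(nr)$ independent unit-modulus vectors, together with the diagonal, stably recover every $n\times n$ matrix of rank at most $r$. Such a design performs on the order of $n^2r$ phase switches. We study how far the number $S$ of switches can be reduced for uniform recovery of complex matrices with known diagonal. Our lower bounds allow arbitrary phases and any number of measurements.

We prove that the least number of switches permitting unique identification is $\Theta(n(r+\log n))$. Nuclear norm minimization needs $\Omega(n^{3/2}r^{1/2})$ switches, even without noise. Every estimator amplifies root-mean-square noise by a factor $\Omega(\sqrt{n^2r/S})$, so dimension-free stability requires $\Omega(n^2r)$ switches. For budgets between order $n^2$ and order $n^2r$, nuclear norm minimization attains this factor on a suitable design. Both of our constructions use four phases and $O(nr)$ measurements.

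## 1 Introduction

### 1.1 Problem Setup

A *design* is a sequence $u_1,\dots,u_m\in\mathbb C^n$ whose entries all have modulus one. An unknown matrix $X\in\mathbb C^{n\times n}$ is observed through

$$y=\mathcal A(X)+z,\qquad [\mathcal A(X)]_j=u_j^HXu_j,\qquad y_d=\operatorname{diag}(X)+z_d, \tag{1}$$

where $z$ and $z_d$ are noise vectors. This is the model of Zhou and Zhang [2026]. The diagonal is supplied separately because $\mathcal A$ sees only its sum. The *switching cost* of the design is

$$S=\sum_{j=2}^m\#\{p:\ u_{j,p}\neq u_{j-1,p}\}. \tag{2}$$

We ask how large $S$ must be for one design to recover all matrices of rank at most $r$.

Throughout, $1\le r\le n$, $S\ge1$, and $n$ exceeds a sufficiently large absolute constant. The symbols $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences. A matrix is *hollow* if its diagonal vanishes. We write $X_o$ for the off-diagonal part of $X$, and $X_c$ for $X$ minus a best rank-$r$ approximation.

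### 1.2 Motivation

Unit-modulus vectors are attractive because an array of phase shifters can realize them. On such an array, reading the output and reprogramming the elements are different operations, counted by $m$ and by $S$. The cost $S$ is also the length of the list of updates that describes the design after its first vector.

A mean-zero law on the unit circle has no atom of mass above $1/2$. Independent sampling therefore changes at least half of the phases per measurement on average, and $m\asymp nr$ gives $S\asymp n^2r$. This is $n$ times the number of unknown parameters. A single switch can already produce a new linear equation, so parameter counting leaves open whether that factor can be removed.

### 1.3 Related Work

Recovery from $O(nr)$ rank-one measurements was established by Chen et al. [2015], Cai and Zhang [2015], and Kueng et al. [2017]. Huang and Li [2026] treat heavy-tailed entries. For unit-modulus entries, Krahmer and Stöger [2020] cover phase retrieval of sufficiently flat vectors, and Zhang and Wang [2024] study asymmetric measurements.

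The closest work is Zhou and Zhang [2026]. They draw the entries independently from a fixed mean-zero unit-modulus law with $|\mathbb Eu^2|<1$. Using a mixed-norm restricted isometry property (mRIP), they bound the Frobenius error of nuclear norm minimization by a constant times

$$\|X_c\|_*/\sqrt r+\varepsilon_1/m+\varepsilon_2, \tag{3}$$

when $m\gtrsim nr$, $\|z\|_1\le\varepsilon_1$ and $\|z_d\|_2\le\varepsilon_2$.

All these guarantees concern independent vectors. At the other extreme, varying two phases at a time reads every off-diagonal entry with $O(n^2)$ switches, but takes order $n^2$ measurements. Wagner and Zuk [2015] study measurements acting on single rows or columns, which are related to the effect of one switch. Their recovery guarantee concerns a matrix fixed in advance. We know of no earlier lower bound on (2) beyond parameter counting.

Several of our tools have earlier sources.

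- The coloring argument for Lemma 2.1 is in the style of Hansel [1964]. The obstruction resembles the poor distance of repeat-accumulate codes [Bazzi et al., 2009].
- Lemma 2.3 adapts the leverage-reducing reweighting of Cohen et al. [2015] to two systems of constraints.
- The walk in Lemma 2.4 is an expand-accumulate code [Boyle et al., 2022].
- Constructing test sets through Bézout's inequality goes back to Heintz and Schnorr [1980].
- Each sweep in Section 2.4 implements a CountSketch [Charikar et al., 2002].

### 1.4 Our Contributions

- **The cost of identifiability.** Rank-$r$ matrices can be identified with $O(n(r+\log n))$ switches and $O(nr)$ measurements. No design has a smaller order of switching cost. The logarithm is needed already for phase retrieval.
- **A barrier for convex recovery.** With fewer than $cn^{3/2}r^{1/2}$ switches, nuclear norm minimization fails on some matrix of rank at most $r$, whatever the design. For small $r$ this is polynomially more than identification requires.
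- **A sharp tradeoff between switching and noise.** For budgets $S$ between order $n^2$ and order $n^2r$, the best amplification of root-mean-square noise is $\Theta(\sqrt{n^2r/S})$. For $S=o(n^2)$ it is of strictly larger order. In particular, among designs satisfying (3), independent sampling has the optimal order of switching cost.

## 2 Near Isometry under a Switching Budget

We first describe three obstructions shared by all designs with few switches, and then construct two designs.

### 2.1 Limitations of Designs with Few Switches

The first obstruction is an invisible rank-one matrix.

**Lemma 2.1.** *If $S\le\frac15n\log_2n$, there are nonzero $x,x'\in\mathbb C^n$ with disjoint supports such that $\mathcal A(xx'^H)=0$.*

The vectors $x+x'$ and $x-x'$ then have the same entrywise moduli and the same intensities $|u_j^H(x\pm x')|^2$. Thus phase retrieval fails too.

The second obstruction is a large subspace on which the measurements are weak. Define

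$$\Lambda=\sqrt{\frac{n^2r}{S}}\ \max\Big\{1,\frac n{\sqrt S}\Big\}. \tag{4}$$

**Lemma 2.2.** *For every design there is a linear space of hollow matrices of rank at most $r$, of dimension $D\ge cnr$, with an orthonormal basis $H_1,\dots,H_D$ satisfying*

$$\frac1D\sum_{k=1}^D\frac{\|\mathcal A(H_k)\|_2^2}{m}\le\frac C{\Lambda^2}. \tag{5}$$

On a hollow matrix $H$, the mixed norm of Zhou and Zhang is at most $\|\mathcal A(H)\|_1/m\le\|\mathcal A(H)\|_2/\sqrt m$. Hence the lower factor in their mRIP is at most $C/\Lambda$ for every design.

The third obstruction is specific to the nuclear norm.

**Lemma 2.3.** *If $S\le cn^{3/2}r^{1/2}$, there are hollow matrices $X,W$ such that $\operatorname{rank}X\le r$, $\mathcal A(W)=\mathcal A(X)$ and $\|W\|_*<\|X\|_*$.*

These lemmas are proved in Appendices A.1–A.3.

### 2.2 Auxiliary Bilinear Measurements

Call a design *four-phase* if its entries lie in $\{\pm1,\pm\mathrm i\}$. Let $a,b\in\{0,\pm1\}^n$ have complementary supports, and put $f_H(u)=u^HHu$. Expanding the quadratic form gives

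$$b^THa=\frac14\sum_{\zeta^4=1}\zeta f_H(a+\zeta b),\qquad a^THb=\frac14\sum_{\zeta^4=1}\bar\zeta f_H(a+\zeta b). \tag{6}$$

Both constructions use (6), ordering the pairs $(a,b)$ so that most consecutive vectors are close.

### 2.3 Injectivity for Walk Designs

The first design makes sparse perturbations of a short walk on the cube.

**Lemma 2.4.** *There is a sequence in $\{\pm1\}^n$ of switching cost at most $Cn\log n$ such that, for every nonzero $x\in\mathbb C^n$, a fraction at least $c$ of its terms $v$ satisfy $x^Tv\ne0$.*

**Theorem 2.1.** *There is a four-phase design with $m\le Cnr$ and $S\le Cn(r+\log n)$ such that $\mathcal A(H)\ne0$ for every nonzero hollow $H$ of rank at most $2r$.*

The proofs are in Appendices A.4 and A.5.

### 2.4 A Lower Isometry Bound for Sweep Designs

The second design consists of $N$ sweeps of length $L$. Let $L\le n$ be a power of two, let $n'$ be the least power of two with $n'\ge n$, and let $N$ be a multiple of $n'-1$.

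Identify the coordinates with distinct elements of $\mathbb F_{n'}$. Fix an additive surjection $\phi$ from this field onto a group of order $L$, whose elements we label $1,\dots,L$. Let $h_1,\dots,h_N$ run equally often through the maps $p\mapsto\phi(\alpha p)$ with $\alpha\ne0$. Then

$$|h_i^{-1}(l)|\le 2n/L,\qquad \#\{i:h_i(p)=h_i(q)\}\le N/L\quad(p\ne q). \tag{7}$$

Choose $a_i\in\{0,\pm1\}^n$ and signs $\epsilon_{ip}$, and let $\eta_{ip}=\mathbf 1\{a_{ip}=0\}$. For $0\le l\le L$, define

$$(b_{il})_p=\begin{cases}\eta_{ip}\epsilon_{ip},&h_i(p)>l,\\-\eta_{ip}\epsilon_{ip},&h_i(p)\le l.\end{cases}$$

For each $i$ and each fourth root of unity $\zeta$, measure $a_i+\zeta b_{il}$ for $l=0,\dots,L$ in that order. Such a pass costs at most $n$ switches to start and at most $n$ to complete. Therefore

$$m=4N(L+1),\qquad S\le8Nn. \tag{8}$$

**Theorem 2.2.** *If $N\ge C_0n$, the vectors $a_i$ and signs $\epsilon_{ip}$ can be chosen so that every $H\in\mathbb C^{n\times n}$ satisfies*

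$$\|H_o\|_F\le C\min\Big\{\frac{\|\mathcal A(H)\|_2}{\sqrt N},\frac{\|\mathcal A(H)\|_1}{N}\Big\}+C\sqrt{\frac n{NL}}\,\|H\|_*. \tag{9}$$

The difficulty is that a matrix concentrated on a few rows is seen in only a few steps of each sweep. The proof, in Appendix A.6, weights the steps according to the row norms of $H$. Only $e^{O(n)}$ weight profiles are needed, whatever the rank.

## 3 Exact and Stable Matrix Recovery with Few Switches

We now derive the recovery statements. Their proofs are collected in Appendix A.7.

### 3.1 Exact Recovery

**Theorem 3.1.** *If $X\mapsto(\mathcal A(X),\operatorname{diag}X)$ is injective on complex matrices of rank at most $r$, then $S\ge cn(r+\log n)$. Conversely, it is injective for some four-phase design with $m\le Cnr$ and $S\le Cn(r+\log n)$.*

For noise bounds $\|z\|_2\le\sigma\sqrt m$ and $\|z_d\|_2\le\varepsilon_2$, consider the estimator

$$\hat X\in\arg\min_M\|M\|_*\quad\text{s.t.}\quad\|y-\mathcal A(M)\|_2\le\sigma\sqrt m,\quad\|y_d-\operatorname{diag}M\|_2\le\varepsilon_2. \tag{10}$$

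Without noise, this coincides with the estimator of Zhou and Zhang.

**Theorem 3.2.** *If (10) with $\sigma=\varepsilon_2=0$ recovers every complex matrix of rank at most $r$, then $S\ge cn^{3/2}r^{1/2}$.*

### 3.2 Stable Recovery

**Theorem 3.3.** *Fix any design and any estimator, and suppose that the diagonal is known exactly. Let $\Lambda$ be as in (4).*

*(i) For every $\sigma>0$ there are $X$ of rank at most $r$ and noise with $\|z\|_2\le\sigma\sqrt m$ for which $\|\hat X-X\|_F\ge c\Lambda\sigma$.*

*(ii) If the $z_j$ are independent $\mathcal{CN}(0,\sigma^2)$ variables, then*

$$\sup_{\operatorname{rank}X\le r}\mathbb E\|\hat X-X\|_F^2\ge c\,\Lambda^2\sigma^2\,\frac{nr}m.$$

The noise in (i) also satisfies $\|z\|_1\le\sigma m$. A guarantee of the form (3) with an absolute constant therefore forces $S\ge cn^2r$. When $m=O(nr)$, a constant fraction of the phases must change in an average step. Part (ii) shows that, at this sample size, the loss also occurs for random noise.

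**Theorem 3.4.** *For every $\lambda\in[1,r]$ there is a four-phase design with*

$$m\le Cnr,\qquad S\le Cn^2r/\lambda$$

*such that, for every $X\in\mathbb C^{n\times n}$ and all noise with $\|z\|_2\le\sigma\sqrt m$ and $\|z_d\|_2\le\varepsilon_2$, each solution of (10) satisfies*

$$\|\hat X-X\|_F\le C\Big(\frac{\|X_c\|_*}{\sqrt r}+\sqrt\lambda\,\sigma+\varepsilon_2\Big). \tag{11}$$

*If the bound on $z$ and the first constraint in (10) are replaced by $\ell_1$ bounds with radius $\varepsilon_1$, then (11) holds with $\lambda\varepsilon_1/m$ in place of $\sqrt\lambda\,\sigma$.*

By Theorem 3.3, the factor $\sqrt\lambda$ is optimal up to a constant for every $\lambda\in[1,r]$. Taking $\lambda=r$ gives exact convex recovery from $O(nr)$ noiseless measurements with $O(n^2)$ switches, a factor $r$ fewer than independent sampling.

## 4 Conclusion

For uniform recovery with known diagonal, $O(nr)$ unit-modulus measurements suffice both for identification and for dimension-free stability. The two goals have different switching costs, namely $\Theta(n(r+\log n))$ and $\Theta(n^2r)$. Reducing the latter by a factor $\lambda\le r$ costs a factor of order $\sqrt\lambda$ in sensitivity to root-mean-square noise. Below order $n^{3/2}r^{1/2}$, nuclear norm minimization fails even without noise.

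## A Proofs of the Main Results

In Appendices A.1–A.3, we perform the switches one at a time. This gives a path $v_0,\dots,v_S$ that contains every $u_j$ and changes one coordinate per step. In particular,

$$\|v_t-v_{t'}\|_2^2\le4|t-t'|. \tag{12}$$

### A.1 Proof of Lemma 2.1

Put $d=\frac15\log_2n$. Call a coordinate *quiet* if it switches at most $2d$ times. At least $n/2$ coordinates are quiet.

Cut the path into consecutive blocks of $\lfloor n/(8d)\rfloor$ steps, the last possibly shorter. The number of blocks is $B\le16d^2+1$. Let $\mathcal B_p$ be the set of blocks in which coordinate $p$ switches. For quiet $p$, these blocks contain at most $n/4$ steps. Hence at least $n^2/8$ ordered pairs $(p,q)$ of quiet coordinates satisfy $\mathcal B_p\cap\mathcal B_q=\emptyset$.

Color the blocks red or blue, independently and uniformly. Let $I$ be the set of coordinates that never switch in a red block, and $J$ the set that never switch in a blue block. Then

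$$\mathbb E\,|I||J|\ge2^{-4d}n^2/8=n^{6/5}/8.$$

Some coloring therefore has $|I|,|J|\ge n^{1/5}/8\ge2(B+1)$. Shrink $I$ and $J$ to disjoint sets of size $B+1$.

The restriction of $v_t$ to $I$ is constant along each red block. Solving at most $B$ homogeneous equations gives a nonzero $x$, supported on $I$, with $v_t^Hx=0$ along all red blocks. Likewise, some nonzero $x'$ supported on $J$ is orthogonal to $v_t$ along all blue blocks. Thus $(v_t^Hx)(x'^Hv_t)=0$ for every $t$. ∎

### A.2 Proof of Lemma 2.2

For any integer $k\ge1$, the multiples of $\lfloor S/k\rfloor+1$ in $[0,S]$ form a set of at most $k$ times, and every time lies within $S/k$ of one of them. Call this set the $k$-grid.

Let $g=\lfloor n/4\rfloor$ and $s=\min\{r,g\}$. Fix disjoint coordinate sets $I,J$ of size $2g$. Choose $g$-dimensional subspaces $E\subset\mathbb C^I$ and $F\subset\mathbb C^J$ orthogonal to all $v_t$ with $t$ in the $g$-grid. By (12), the projections $x_t=P_Ev_t$ and $x'_t=P_Fv_t$ satisfy

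$$\|x_t\|_2^2,\ \|x'_t\|_2^2\le R^2:=\min\{n,4S/g\}.$$

Now take $k=\lfloor gs/2\rfloor$, and let $\hat t$ be a point of the $k$-grid nearest to $t$. Again by (12),

$$M_t:=x_tx_t'^H-x_{\hat t}x_{\hat t}'^H\quad\text{satisfies}\quad\|M_t\|_F^2\le16R^2S/k.$$

Write $u_j=v_{t_j}$. If $\Pi$ is the projection onto a uniformly random $s$-dimensional subspace of $F$, then $\mathbb E\Pi=(s/g)P_F$. We can therefore fix $\Pi$ so that

$$\sum_{j=1}^m\|M_{t_j}\Pi\|_F^2\le m\,\frac sg\,\frac{16R^2S}k. \tag{13}$$

The matrices with $H=P_EH\Pi$ form a space of dimension $gs$. They are hollow and have rank at most $s$. Impose $f_H(v_t)=0$ on the $k$-grid. The remaining space has dimension $D\ge gs/2\ge cnr$, and on it

$$f_H(v_t)=f_H(v_t)-f_H(v_{\hat t})=\langle M_t\Pi,H\rangle.$$

By Bessel's inequality and (13), the left side of (5) is at most

$$\frac{32R^2S}{g^2k}\le C\,\frac S{n^2r}\min\Big\{1,\frac S{n^2}\Big\}=\frac C{\Lambda^2}.\qquad∎$$

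### A.3 Proof of Lemma 2.3

**Reduction to row and column constraints.** Let $g=\lfloor n/4\rfloor$ and $d=\lfloor2S/n\rfloor+1$. Choose disjoint sets $I,J$ of $g$ coordinates, each of which switches at most $2S/n$ times. We work with matrices $H$ supported on $I\times J$, all of which are hollow.

If step $t$ switches $p\in I$, then $f_H$ changes by a multiple of $(Hv_t)_p$. If it switches $q\in J$, then $f_H$ changes by a multiple of $(v_t^HH)_q$. Other steps leave $f_H$ unchanged. Requiring all these quantities to vanish, together with $Hv_0=0$, ensures $\mathcal A(H)=0$.

This imposes at most $d$ equations on each row and each column. We write them as

$$\sum_qH_{pq}\alpha_{pq}=0\quad(p\in I),\qquad\sum_pH_{pq}\beta_{pq}=0\quad(q\in J), \tag{14}$$

where $\alpha_{pq},\beta_{pq}\in\mathbb C^d$.

**Reweighting.** For $w\in[0,1]^{I\times J}$, substitute the entrywise product $H=w\circ M$ in (14). Let $\mathcal P_R$ and $\mathcal P_C$ be the orthogonal projections whose kernels are the solution spaces of the row and column equations in $M$. Let $\tau_e^R$ and $\tau_e^C$ be their diagonal entries in the basis of matrix units $E_e$, $e\in I\times J$.

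Put $\theta=8d/g$. We claim that some $w$ satisfies

$$\tau_e^R+\tau_e^C\le\theta\ \text{ for all }e,\qquad\#\{e:w_e<1\}\le g^2/4. \tag{15}$$

For $\gamma>0$ and $e=(p,q)$, define

$$\tau_e^\gamma(w)=w_e^2\alpha_e^H\Big(\gamma\,\mathrm{Id}+\sum_{q'}w_{pq'}^2\alpha_{pq'}\alpha_{pq'}^H\Big)^{-1}\alpha_e+w_e^2\beta_e^H\Big(\gamma\,\mathrm{Id}+\sum_{p'}w_{p'q}^2\beta_{p'q}\beta_{p'q}^H\Big)^{-1}\beta_e.$$

These functions are continuous in $w$ and sum to at most $2gd$. As $\gamma\downarrow0$, they increase to $\tau_e^R+\tau_e^C$. Raising $w_e$ does not increase $\tau_{e'}^\gamma$ for any $e'\ne e$.

Let $w^\gamma$ maximize $\sum_ew_e$ over the compact set where all $\tau_e^\gamma\le\theta$. This set contains $0$. If $w_e^\gamma<1$, then $\tau_e^\gamma(w^\gamma)=\theta$, since otherwise $w_e^\gamma$ could be raised. There are at most $2gd/\theta=g^2/4$ such entries.

Take a sequence $\gamma\downarrow0$ along which this set of entries is constant and $w^\gamma$ converges to some $w$. For $\gamma\le\gamma_0$ we have $\tau_e^{\gamma_0}(w^\gamma)\le\theta$, and hence $\tau_e^{\gamma_0}(w)\le\theta$. Letting $\gamma_0\downarrow0$ proves (15).

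**Near orthogonality.** Let $\mathcal P$ project onto the sum of the ranges of $\mathcal P_R$ and $\mathcal P_C$, and put $\mathcal Q=\mathcal P-\mathcal P_R-\mathcal P_C$. The operator $\mathcal P_R$ couples only entries in a common row, and $\mathcal P_C$ only entries in a common column. Consequently

$$\operatorname{tr}(\mathcal P_R\mathcal P_C)=\sum_e\tau_e^R\tau_e^C\le g^2\theta^2/4.$$

Since $\operatorname{tr}\mathcal P\le\operatorname{tr}\mathcal P_R+\operatorname{tr}\mathcal P_C$, we obtain

$$\sum_e\|\mathcal QE_e\|_F^2=\operatorname{tr}\mathcal P-\operatorname{tr}\mathcal P_R-\operatorname{tr}\mathcal P_C+2\operatorname{tr}(\mathcal P_R\mathcal P_C)\le g^2\theta^2/2.$$

Thus at least half of the entries satisfy both $w_e=1$ and $\|\mathcal QE_e\|_F^2\le2\theta^2$.

**The two matrices.** One of the $g$ cyclic diagonals of $I\times J$ contains at least $g/2$ of these entries. Choose $s=\min\{r,\lfloor g/2\rfloor\}$ of them and let $X=\sum\pm E_e$. By averaging over the signs, we can arrange $\|\mathcal QX\|_F^2\le2s\theta^2$. The chosen entries occupy distinct rows and columns, so $\operatorname{rank}X=\|X\|_*=s$.

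Set $W=w\circ\mathcal PX$. Since $w\circ X=X$, the difference $X-W=w\circ(X-\mathcal PX)$ solves (14). Hence $\mathcal A(W)=\mathcal A(X)$.

Each $w\circ\mathcal P_RE_e$ is a single row of norm at most $\sqrt\theta$, and each $w\circ\mathcal P_CE_e$ is a single column of norm at most $\sqrt\theta$. Therefore

$$\|W\|_*\le2s\sqrt\theta+\sqrt g\,\|\mathcal QX\|_F\le2s\sqrt\theta+\sqrt{2gs}\,\theta.$$

For small $c$ and large $n$, the hypothesis on $S$ gives $\theta\le\frac1{16}\sqrt{s/g}$. The right side is then at most $(\frac12+\frac{\sqrt2}{16})s<s$. ∎

### A.4 Proof of Lemma 2.4

Start from $\xi_0=0\in\{0,1\}^n$. At each of $T=\lceil C_1n\rceil$ steps, flip every bit independently with probability $\theta=(\log n)/n$.

Fix $x\in\mathbb F_2^n$ of weight $k\ge1$. The parity $x^T\xi_t$ changes independently at each step with probability

$$\pi=\tfrac12\big(1-(1-2\theta)^k\big)\in\big[\tfrac14\min\{1,k\theta\},\tfrac12\big].$$

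In particular, $\pi T\ge\frac18C_1k\log(en/k)$.

Divide time into blocks of $2\ell$ steps, where $\ell=\lceil1/\pi\rceil$. Given the past, the parity is $1$ after the first $\ell$ steps of a block with probability at least $2/5$. It then stays there for $\ell$ steps with probability $(1-\pi)^\ell\ge1/8$. By Chernoff's inequality, the parity equals $1$ at more than $\delta T$ times except with probability $e^{-c\pi T}$, where $0<\delta<1$ is absolute.

For large $C_1$, a union bound over the $\binom nk$ vectors of each weight makes this true for all nonzero $x$ with probability at least $3/4$. By Markov's inequality, we may also require at most $2Tn\theta\le Cn\log n$ flips in total.

For this walk, any collection of at least $(1-\delta)T$ terms spans $\mathbb F_2^n$. It has an odd $n\times n$ minor, so it also spans $\mathbb C^n$. Thus every nonzero $x\in\mathbb C^n$ satisfies $x^T\xi_t\ne0$ at more than $\delta T$ times.

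The required sequence consists of $T$ copies of $\mathbf 1$, followed by $\mathbf 1-2\xi_t$ for $1\le t\le T$. If $x^T\mathbf 1\ne0$, every term of the first half detects $x$. Otherwise more than $\delta T$ terms of the second half do. ∎

### A.5 Proof of Theorem 2.1

**Construction.** Put $\rho=(r+\log n)/(nr)$ and $M=\lceil C_1nr\rceil$. Draw $M$ independent *probes* $(a,b)$ as follows.

Choose a uniformly random term $v$ of the sequence in Lemma 2.4. Independently, let $b_p=\xi_p\eta_p\epsilon_p$ with independent factors, where $\xi_p$ is Bernoulli$(\rho)$, $\eta_p$ is Bernoulli$(1/2)$, and $\epsilon_p$ is a uniform sign. Obtain $a$ from $v$ by setting its entries on $\operatorname{supp}b$ to zero.

Sort the probes by the position of $v$ in the sequence, and measure the four vectors $a+\zeta b$ for each. Then $m=4M$. These vectors differ from $v$ only on $\operatorname{supp}b$, so

$$S\le Cn\log n+5\sum|\operatorname{supp}b|.$$

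The sum has expectation at most $Mn\rho$. With probability at least $3/4$, we thus have $S\le Cn(r+\log n)$.

**One matrix.** Let $H$ be hollow with exactly $k\ge1$ nonzero rows. With probability at least $\frac12\min\{1,\rho k\}$, one such row $p$ has $\xi_p=1$. Fix it, and fix $q\ne p$ with $H_{pq}\ne0$. With probability $1/4$ we have $\eta_p=1$ and $\eta_q=0$.

Row $p$ is then nonzero outside $\operatorname{supp}b$. By Lemma 2.4, $(Ha)_p\ne0$ with probability at least $c$ over $v$. In that case at least one value of $\epsilon_p$ makes $b^THa$ nonzero. Hence

$$\mathbb P(b^THa\ne0)\ge\pi_k:=c\min\{1,\rho k\}. \tag{16}$$

**All matrices with a given support.** Fix coordinate sets $I,J$ of size $k$. Parametrize the matrices of rank at most $2r$ supported on $I\times J$ as $H=UV^T$, with $(U,V)\in\mathbb C^{4rk}$. Let $\Omega$ be the set of parameters for which $H$ is hollow and every row in $I$ is nonzero. Each probe imposes a quadratic equation $b^TUV^Ta=0$.

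We use Bézout's inequality in the following form. If a polynomial of degree at most two does not vanish identically on an irreducible affine variety $Z$, then its zero set in $Z$ is empty or has pure dimension $\dim Z-1$. The degrees of its components sum to at most $2\deg Z$.

Expose the probes in their original independent order. Maintain a list of irreducible varieties, starting with $\mathbb C^{4rk}$. At each probe, replace every member by the components of its intersection with the new equation, and discard those that miss $\Omega$. Consider the potential

$$\Phi=\sum_Z4^{\dim Z}\deg Z.$$

Each member contains a point of $\Omega$. By (16), the new polynomial is nonzero there with probability at least $\pi_k$. That member's contribution to $\Phi$ is then at least halved, and it never increases in any case.

A surviving point of $\Omega$ forces $\Phi\ge1$. The probability that one survives all probes is therefore at most $4^{4rk}e^{-M\pi_k/2}$.

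**Union bound.** We have

$$M\pi_k\ge cC_1\min\{nr,\,k(r+\log n)\}\ge\tfrac12cC_1\,k\big(r+\log(n/k)\big).$$

There are at most $(en/k)^{2k}$ pairs $(I,J)$. For large $C_1$, the failure probabilities sum to less than $1/4$ over all $k,I,J$. Fix a realization with no failure and with the stated switching cost.

Suppose that a nonzero hollow $H$ of rank at most $2r$ satisfies $\mathcal A(H)=0$. By (6), every probe annihilates both $H$ and $H^T$. One of these has at least as many nonzero rows as nonzero columns. It is then a surviving point for some $(I,J)$, a contradiction. ∎

### A.6 Proof of Theorem 2.2

We use three known facts. The first two follow from symmetrization and contraction [Ledoux and Talagrand, 1991, Chapters 4 and 6].

**(F1)** Let $\ell_j$ be independent random real linear functionals, let $\epsilon'_j$ be independent signs, and let $\mathcal T$ be a bounded set. For $q\ge1$,

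$$\Big\|\sup_{x\in\mathcal T}\Big|\sum_j\big(|\ell_j(x)|-\mathbb E|\ell_j(x)|\big)\Big|\Big\|_{L^q}\le4\Big\|\sup_{x\in\mathcal T}\Big|\sum_j\epsilon'_j\ell_j(x)\Big|\Big\|_{L^q}.$$

**(F2)** In any normed space, a sum with independent symmetric coefficients bounded by one has $L^q$ norm at most $\sqrt{\pi/2}$ times that of the same sum with standard Gaussian coefficients.

**(F3)** Let $G$ have at most $N$ rows and at most $N$ columns, with independent centered real Gaussian entries of variance at most $2$. If the variances in every row and column sum to at most $\nu$, then its Schatten norms satisfy

$$\mathbb E\|G\|_{S_q}\le CN^{1/q}(\sqrt\nu+\sqrt q),\qquad q\ge2.$$

This follows by applying Theorem 1.1 of Latała et al. [2018] to the symmetric dilation of $G$.

**The auxiliary operator.** Draw all $a_{ip}$ independently, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Draw the $\epsilon_{ip}$ as independent uniform signs. Define

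$$Z_{il}(H)=\sum_{p:\,h_i(p)=l}\eta_{ip}\epsilon_{ip}(Ha_i)_p=\tfrac12(b_{i,l-1}-b_{il})^THa_i.$$

Since $\eta_{ip}a_{ip}=0$, we have $Z(H)=Z(H_o)$. By (6), each $Z_{il}$ combines eight measurements with coefficients of modulus $1/8$. Each measurement is used at most twice, so

$$\|Z(H)\|_2\le\|\mathcal A(H)\|_2,\qquad\|Z(H)\|_1\le\|\mathcal A(H)\|_1. \tag{17}$$

It suffices to prove (9) with $Z$ in place of $\mathcal A$, for real hollow $H$. Indeed, $Z$ has real coefficients, and the real and imaginary parts of $H_o$ each have nuclear norm at most $2\|H\|_*$.

**Step 1: each row is seen.** Fix $p$. For a real unit vector $x$ with $x_p=0$, Jensen's and Khintchine's inequalities give $\mathbb E\,\eta_{ip}|x^Ta_i|\ge1/(4\sqrt2)$.

By (F1) and (F2), the largest deviation of $\sum_i\eta_{ip}|x^Ta_i|$ from its mean over such $x$ has $L^n$ norm at most $C\sqrt{nN}$. Maximizing over $p$ costs a factor $n^{1/n}\le2$. For large $C_0$, with probability at least $3/4$,

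$$\sum_i\eta_{ip}|x^Ta_i|\ge\frac N8\|x\|_2\quad\text{for all }p\text{ and all real }x\text{ with }x_p=0. \tag{18}$$

**Step 2: weighted deviations.** Let $\mathcal W$ consist of the nonnegative vectors $w$ with entries in $\frac1n\mathbb Z$ and $\sum_pw_p\le2$. Then $|\mathcal W|=\binom{3n}n\le8^n$. For $w\in\mathcal W$, put

$$\omega_{il}=\Big(\sum_{p:\,h_i(p)=l}w_p\Big)^{1/2}.$$

Let $\|H\|_\#=\|H\|_F+\|H\|_*/\sqrt L$, and write $\mathbb E_\epsilon$ for expectation over the signs alone. Taking the supremum over real matrices, define

$$\Delta_w=\sup_{\|H\|_\#\le1}\Big|\sum_{i,l}\omega_{il}\big(|Z_{il}(H)|-\mathbb E_\epsilon|Z_{il}(H)|\big)\Big|.$$

We claim that

$$\|\Delta_w\|_{L^n}\le C\sqrt{nN}. \tag{19}$$

Let $\|G\|_{(L)}$ be the Euclidean norm of the $L$ largest singular values of $G$. Splitting $G$ after these singular values shows that $|\langle H,G\rangle|\le\|H\|_\#\|G\|_{(L)}$.

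Conditionally on the $a_i$, the functionals $Z_{il}$ are independent, because they involve disjoint sets of signs. Apply (F1) and absorb the new signs into the $\epsilon_{ip}$. Then apply (F2) twice: first to the coefficients $\eta_{ip}\epsilon_{ip}$, conditionally on the $a_i$, and next to the entries of the $a_i$. This gives

$$\|\Delta_w\|_{L^n}\le C\big\|\|\Gamma G\|_{(L)}\big\|_{L^n}.$$

Here $G$ is a standard Gaussian $N\times n$ matrix. The matrix $\Gamma$ is $n\times N$ and independent of $G$, with independent centered Gaussian entries $\Gamma_{pi}$ of variance $\omega_{i,h_i(p)}^2\le2$.

The row space of $\Gamma$ has dimension at most $n$. Given $\Gamma$, the projection of $G$ onto this space has operator norm at most $C\sqrt n$ in $L^n$. Hence

$$\|\Delta_w\|_{L^n}\le C\sqrt n\,\big\|\|\Gamma\|_{(L)}\big\|_{L^n}. \tag{20}$$

By (7), the variances in row $p$ of $\Gamma$ sum to at most $Nw_p+2N/L$. Those in each column sum to at most $4n/L$.

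Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ retains the rows with $w_p>1/L$. There are at most $2L$ such rows, so $\mathbb E\|\Gamma'\|_F^2\le6N$. For $\Gamma''$, apply Hölder's inequality and (F3) with $q=N/L$ and $\nu=4q$:

$$\mathbb E\|\Gamma''\|_{(L)}\le L^{1/2-1/q}\,\mathbb E\|\Gamma''\|_{S_q}\le C\sqrt L\,q^{1/q}\sqrt q\le C\sqrt N.$$

The quantity $\|\Gamma\|_{(L)}$ is a $\sqrt2$-Lipschitz function of standard Gaussian variables. Gaussian concentration bounds its $L^n$ norm by $C(\sqrt N+\sqrt n)\le C\sqrt N$. With (20), this proves (19).

Maximizing over $\mathcal W$ costs a factor at most $8$ in $L^n$. By Markov's inequality, we can fix a realization satisfying both (18) and

$$\max_{w\in\mathcal W}\Delta_w\le C\sqrt{nN}. \tag{21}$$

**Step 3: choosing the weights.** Let $H$ be real and hollow, with rows $H_p$ and $\|H\|_F=1$. Take $w_p=\lceil n\|H_p\|_2^2\rceil/n$, so that $w\in\mathcal W$. Khintchine's inequality and Cauchy–Schwarz give

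$$\omega_{il}\,\mathbb E_\epsilon|Z_{il}(H)|\ge\frac{\omega_{il}}{\sqrt2}\Big(\sum_{p:\,h_i(p)=l}\eta_{ip}(Ha_i)_p^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{p:\,h_i(p)=l}\sqrt{w_p}\,\eta_{ip}|(Ha_i)_p|.$$

Sum over $i,l$ and apply (18) to each row. Since $\sum_p\sqrt{w_p}\|H_p\|_2\ge1$, the sum is at least $N/12$. By (21),

$$\frac N{12}\le\sum_{i,l}\omega_{il}|Z_{il}(H)|+C\sqrt{nN}\Big(1+\frac{\|H\|_*}{\sqrt L}\Big).$$

The weighted sum is at most both $\sqrt{2N}\|Z(H)\|_2$ and $\sqrt2\|Z(H)\|_1$. For large $C_0$, the term $C\sqrt{nN}$ is absorbed by the left side. Dividing by $N$ and using homogeneity and (17) proves (9). ∎

### A.7 Proofs of Theorems 3.1–3.4

**Theorem 3.1.** Let $s=\min\{r,\lfloor n/2\rfloor\}$. The matrices supported on the first $s$ rows and last $n-s$ columns are hollow and have rank at most $r$. A design has at most $S+1$ distinct vectors, so injectivity requires $S+1\ge s(n-s)\ge cnr$. Lemma 2.1 also requires $S>\frac15n\log_2n$. Together these give the lower bound.

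For the converse, two matrices of rank at most $r$ with equal diagonals differ by a hollow matrix of rank at most $2r$. Theorem 2.1 applies to this difference. ∎

**Theorem 3.2.** If $S\le cn^{3/2}r^{1/2}$, take $X$ and $W$ from Lemma 2.3. The matrix $W$ is feasible for the data generated by $X$ and has smaller nuclear norm. ∎

**Theorem 3.3.** Some basis element $H$ in Lemma 2.2 satisfies $\|\mathcal A(H)\|_2\le C\sqrt m/\Lambda$. The two matrices $X=\pm(\Lambda\sigma/C)H$, with admissible noise $z=-\mathcal A(X)$, both produce $y=0$ and $y_d=0$. Any estimate is at distance at least $\Lambda\sigma/C$ from one of them. This proves (i).

For (ii), restrict $X$ to the space in Lemma 2.2. We obtain a Gaussian linear model whose Gram matrix $G$ has trace at most $CDm/\Lambda^2$. Its minimax squared error is $\sigma^2\operatorname{tr}G^{-1}$, or infinite if $G$ is singular. By Cauchy–Schwarz,

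$$\operatorname{tr}G^{-1}\ge D^2/\operatorname{tr}G\ge c\Lambda^2nr/m.\qquad∎$$

**Theorem 3.4.** Let $L$ be the largest power of two not exceeding $\lambda$. Let $N$ be the least multiple of $n'-1$ with $N\ge C_1nr/L$, where $C_1\ge C_0$. Since $L\le r$, we have $C_0n\le N\le(C_1+2)nr/L$. Use the design of Theorem 2.2. The bounds on $m$ and $S$ follow from (8).

Put $H=\hat X-X$. Feasibility gives $\|\mathcal A(H)\|_2\le2\sigma\sqrt m$ and $\|\operatorname{diag}H\|_2\le2\varepsilon_2$. The inequality $\|\hat X\|_*\le\|X\|_*$ gives the standard cone bound [Zhou and Zhang, 2026, Lemma B.8]

$$\|H\|_*\le2\sqrt{2r}\,\|H\|_F+2\|X_c\|_*.$$

Substituting into (9) and using $m\le8NL$, we obtain

$$\|H\|_F\le2\varepsilon_2+C\sqrt L\,\sigma+\frac C{\sqrt{C_1}}\Big(\|H\|_F+\frac{\|X_c\|_*}{\sqrt r}\Big).$$

The constant $C$ here does not depend on $C_1$. Choosing $C_1$ large proves (11). For $\ell_1$ noise, use the other term of the minimum in (9), which is at most $2\varepsilon_1/N\le16L\varepsilon_1/m$. ∎

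## B Limitations

Our results concern uniform recovery, and a matrix fixed before a random design is drawn may need fewer switches. Both constructions are probabilistic. The design of Theorem 2.1 comes with neither an efficient decoder nor a stability guarantee.

Three questions remain unresolved.

- The switching threshold for noiseless nuclear norm minimization is located only between orders $n^{3/2}r^{1/2}$ and $n^2$.
- For $S=o(n^2)$, we do not claim that the lower bound $\Lambda$ is attained.
- For $\ell_1$-bounded noise and a budget of order $n^2r/\lambda$, the optimal amplification is located only between orders $\sqrt\lambda$ and $\lambda$.
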